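# SECOND-ORDER CONE APPROXIMATIONS OF SEMIDEFINITE PROGRAMS: SIZE VERSUS ACCURACY, INSTANCE BY INSTANCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider any semidefinite program in matrices of order $n$ with a strictly feasible point $X$ and a feasible region of dimension $d\ge n\ln^3n$. One second-order cone inside the semidefinite cone contains the fraction $1/\sqrt n$ of every step from $X$ that is feasible in both directions. We show that a convex subset of the semidefinite cone described by $N$ matrix inequalities of order $k$ cannot raise this fraction above $O(\sqrt{n\ell/d}\,\ln^2(2\ell))$, where $\ell=k\ln(3kN)$. The description may use auxiliary variables and may be tailored to the instance. For programs with at most $n^2/4$ equations, this determines the best fraction for second-order cone descriptions of size $n^4\le N\le e^n$: it is $\sqrt{(\ln N)/n}$, up to a factor $O((\ln\ln N)^2)$. The method also shows that linear and second-order cone programs need size $\exp(\Omega(n/\ln^4n))$ to approximate the cut norm, or to enclose the unit-trace positive semidefinite matrices with the right Gaussian width, within a constant factor.

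## 1. Introduction

This paper asks how much is gained when a semidefinite programming (SDP) problem is approximated with many second-order cones instead of one.

Chua [7] replaced the cone of positive definite matrices of order $n$, near a point $X$, by the second-order cone generated by a ball of the local norm at $X$. The resulting algorithm takes $O(\sqrt n\ln\frac1\varepsilon)$ iterations, and Renegar and Sondjaja [23] carried the idea to hyperbolic programming. The local norm is a Frobenius norm, whereas feasibility is governed by a spectral norm, and the two differ by a factor of up to $\sqrt n$. Chua also suggested intersecting finitely many second-order cones, and converting them to polyhedral cones by the construction of Ben-Tal and Nemirovski [4].

Lower bounds for such approximations are known for particular sets. Braun, Fiorini, Pokutta and Steurer [5] constructed a spectrahedron that small linear programs cannot approximate. Fawzi [8] and Song and Parrilo [24] treated the set of all unit-trace positive semidefinite matrices. Song and Parrilo pointed out that approximations exploiting the data of a given SDP problem might do better.

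We prove a lower bound that holds for *every* SDP problem whose feasible region has dimension $d\ge n\ln^3n$, at *every* strictly feasible point. A linear or second-order cone approximation of size $N\ge3$, however it is chosen, loses a factor of at least
$$c\,\sqrt{\frac{d}{n\ln N}}\;\frac{1}{(\ln\ln 3N)^{2}} .$$
Thus, for problems with at most $n^2/4$ equations, no approximation of polynomial size beats the single second-order cone by more than a factor $O(\sqrt{\ln n}\,(\ln\ln n)^2)$. For these problems a simple construction matches the bound, for $n^4\le N\le e^n$, except for the double logarithm. We do not know whether that factor can be removed. Our results concern the quality of approximations and are not lower bounds on iteration counts.

The main tool is an inequality for norms with small descriptions. To prove it, we show that small steps of a differential operator of order three or more can be interleaved with the heat flow without destroying a nonnegative factorization.

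Section 2 defines the approximations and states the main theorem. Section 3 proves the inequality and deduces the theorem. Section 4 extends the lower bound to tensor norms and Gaussian widths, and Section 5 compares it with earlier bounds. Three technical lemmas are in the Appendix.

## 2. Second-Order Cone Approximations and Their Size

Throughout, $n\ge2$ and $\mathbb S^n$ is the space of symmetric matrices of order $n$. We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, $\|\cdot\|_{\rm op}$ for the largest singular value, and $\|\cdot\|_{\rm tr}$ for the sum of the singular values. The letters $c,C$ denote positive absolute constants, and $c_r,C_r$ depend only on $r$. Their values may change from line to line.

### 2.1. Lifts

A convex set $\Omega$ has an *$(N,k)$-lift* if
$$\Omega=\{x:\ \exists w,\ \ \mathcal B(x,w)=0,\ \ \mathcal A_i(x,w)\succeq0\ \ (i=1,\dots,N)\},$$
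where $\mathcal B$ and the $\mathcal A_i$ are affine and each $\mathcal A_i$ takes values in $\mathbb S^k$. The numbers of auxiliary variables and equations are unrestricted. We always put
$$\ell=k\ln(3kN).$$
Doubling $N$ at most doubles $\ell$, and we use this without comment.

Linear programming is the case $k=1$. A closed second-order cone of dimension $s$ has an $(s,2)$-lift [4]. Hence $k=2$ covers second-order cone programs of total cone dimension $N$. In particular, an intersection of $t$ closed second-order cones in $\mathbb S^n$ has a $(tn^2,2)$-lift.

### 2.2. Local Approximations

Let $L\subseteq\mathbb S^n$ be a subspace and let $X\succ0$. The SDP feasible region consists of the positive semidefinite matrices in $X+L$. The steps from $X$ that are feasible in both directions form the set
$$Q=\{H\in L: X\pm H\succeq0\}=\{H\in L:\|X^{-1/2}HX^{-1/2}\|_{\rm op}\le1\}.$$
A *$\rho$-approximation at $X$* is a convex set $\Omega$ of positive semidefinite matrices that contains $X+Q/\rho$.

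The closed second-order cone generated by the local ball $\{X+H:|X^{-1/2}HX^{-1/2}|\le1\}$ is a $\sqrt n$-approximation. A convex subset of the feasible region that contains the whole region shrunk about $X$ by the factor $\rho$ is a $\rho$-approximation. Our lower bounds therefore apply to such global approximations too.

The congruence $H\mapsto X^{-1/2}HX^{-1/2}$ preserves dimensions and lifts, so we take $X=I$ in all proofs. The following construction uses a standard covering of the sphere; compare [6].

**Proposition 1.** *For every $L$, every $X\succ0$ and every integer $1\le s\le n$, there is a $3\sqrt{n/s}$-approximation at $X$ with a $(2n^25^s,2)$-lift.*

*Proof.* Split the coordinates of $\mathbb R^n$ into $b=\lceil n/s\rceil$ groups of size at most $s$. In the unit sphere of each coordinate subspace so obtained, take a $\frac12$-net of at most $5^s$ points. Let $\mathcal N$ be the union of these nets, and let $\nu(H)=\max_{u\in\mathcal N}|Hu|$.

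We have $|Hv|\le2\nu(H)|v|$ when $v$ is supported on one group. By the Cauchy–Schwarz inequality, $\nu(H)\le\|H\|_{\rm op}\le2\sqrt b\,\nu(H)$. Take $\Omega=I+\{H:2\sqrt b\,\nu(H)\le1\}$. It is described by at most $n5^s$ cones of dimension $n+1$, and $2\sqrt b\le3\sqrt{n/s}$. □

Our main result is proved in Section 3.5.

**Theorem 2.** *Let $L\subseteq\mathbb S^n$ be any subspace of dimension $d\ge n\ln^3n$, and let $X\succ0$. If a $\rho$-approximation at $X$ has an $(N,k)$-lift, then*
$$\rho\ \ge\ \frac{c}{\ln^2(2\ell)}\sqrt{\frac{d}{n\ell}} .$$

**Corollary 3.** *Suppose that $L$ is defined by at most $n^2/4$ equations, $X\succ0$ and $n^4\le N\le e^n$. The infimum $\rho_N$ of the $\rho$ for which a $\rho$-approximation at $X$ has an $(N,2)$-lift satisfies*
$$\frac{c}{(\ln\ln N)^2}\sqrt{\frac n{\ln N}}\ \le\ \rho_N\ \le\ C\sqrt{\frac n{\ln N}} .$$

*Proof.* Here $d\ge n^2/4$. The lower bound follows from Theorem 2 for large $n$, and from $\rho_N\ge1$ for bounded $n$. For the upper bound, take $s=\lfloor\log_5(N/2n^2)\rfloor$ in Proposition 1. □

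*Remark 1.* Theorem 2 also applies to outer approximations, such as the intersections proposed in [7]. Let $\Omega$ contain the feasible region and have an $(N,k)$-lift. Put $Q'=L\cap(\Omega-X)\cap(X-\Omega)$. If $Q'\subseteq\rho Q$, then $X+Q'/\rho$ is a $\rho$-approximation with a $(2N,k)$-lift. So $\rho$ obeys the same bound.

*Remark 2.* The dependence on $d/n$ cannot be improved. Block-diagonal matrices with blocks of order $t$ form a space of dimension about $nt/2$, and Proposition 1 applies to each block with $t$ in place of $n$.

## 3. A Gaussian Inequality for Norms with Small Lifts

### 3.1. Gaussian Space

Let $x$ and $y$ denote independent standard Gaussian vectors in $\mathbb R^p$ and $\mathbb R^d$. For functions on either space, $\|f\|_q$ is the Gaussian $L^q$ norm and $P_t$ is the heat semigroup, so that $P_tf(z)=\mathbb Ef(z+\sqrt t\,x)$. The $j$-th Hermite coefficient of $f$ is the tensor
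$$\hat f_j=\nabla^jP_1f(0).$$
For a tensor $T$ with $|T|=1$ we have $\langle T,\hat f_j\rangle=\mathbb E[f\,h_T]$, where $h_T$ is a polynomial of degree at most $j$ with $\|h_T\|_2\le\sqrt{j!}$.

We use four standard facts; see [12, 18].

- (G1) $|\hat f_j|\le\sqrt{j!}\,\|f\|_2$.
- (G2) $\|h_T\|_q\le q^{j/2}\sqrt{j!}$ for $q\ge2$.
- (G3) If $h$ is $\lambda$-Lipschitz, then $\mathbb Ee^{\theta(h-\mathbb Eh)}\le e^{\theta^2\lambda^2/2}$.
- (G4) $(\mathbb E\|y\|^4)^{1/4}\le C\,\mathbb E\|y\|$ for every norm.

A norm $\|\cdot\|$ on $\mathbb R^d$, with dual norm $\|\cdot\|_*$, is *$(N,k)$-representable* if its unit ball or its dual unit ball is the closure of a set with an $(N,k)$-lift. For a map $Y:\mathbb R^p\to\mathbb R^d$, let $\hat Y_r$ be the $d\times p^r$ matrix whose rows are the $r$-th Hermite coefficients of the components of $Y$.

**Theorem 4.** *Let $r\ge2$, let $\|\cdot\|$ be an $(N,k)$-representable norm on $\mathbb R^d$, and let $Y:\mathbb R^p\to\mathbb R^d$ be a Borel map with $\mathbb E\|Y(x)\|_*^4\le1$. Then*
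$$\|\hat Y_r\|_{\rm tr}\le C_r\,\ell^{(r-1)/2}\ln^2(2\ell)\;\mathbb E\|y\| .$$

The constant does not depend on $p$ or $d$. The proof uses a linear functional that is almost nonnegative on products of nonnegative functions.

### 3.2. Description of the Functional

Fix a $d\times p^r$ matrix $O$ with $\|O\|_{\rm op}\le1$. Let $\mathcal D$ be the constant-coefficient differential operator on $\mathbb R^p\times\mathbb R^d$ given by
$$\mathcal D(f\otimes g)=\langle O\nabla^rf,\nabla g\rangle,$$
where $(f\otimes g)(z,z')=f(z)g(z')$. For an integer $J\ge1$, put
$$m=2^J,\qquad \lambda=4J,\qquad R=e^{mJ^2/2},\qquad \kappa_j=e^2\sqrt{j!}\,(2\lambda^2)^{j/2},$$
$$\sigma=\frac1{18\kappa_r\kappa_1},\qquad \tau=\sigma(2m)^{-(r+1)/2}.$$
Define
$$\Lambda(f\otimes g)=\big[(1+\tau\mathcal D)^m(P_1f\otimes P_1g)\big](0,0)=\sum_{j=0}^m\binom mj\tau^j\langle O^{\otimes j}\hat f_{rj},\hat g_j\rangle. \tag{1}$$
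This is a Gaussian integral against a fixed polynomial. Hence $\Lambda$ is a well-defined linear functional on finite sums of products of square-integrable functions.

**Proposition 5.** $|\Lambda(f\otimes g)|\le2\|f\|_2\|g\|_2$.

*Proof.* We have $\binom mj\le m^j/j!$, $(rj)!\le r^{rj}(j!)^r$ and $j!\le m^j$. With (G1), these bound the $j$-th term of (1) in absolute value by
$$(r^{r/2}\tau m^{(r+1)/2})^j\,\|f\|_2\|g\|_2 .$$
Since $\kappa_r\ge\sqrt{r!}\,32^{r/2}\ge r^{r/2}$, the quantity in parentheses is at most $\frac12$. □

### 3.3. Analysis of the Functional

**Theorem 6.** *If $f$ and $g$ are Borel functions with values in $[1/R,R]$, then $\Lambda(f\otimes g)\ge0$.*

*Proof.* Put $F(z)=f(z/\sqrt{2m})$ and $G(z')=g(z'/\sqrt{2m})$, and let $a_0=P_mF$ and $b_0=P_mG$. Consider the operator
$$\mathcal T=(1+\sigma\mathcal D)(P_1\otimes P_1).$$
It is a convolution with an integrable kernel. Rescaling (1) and commuting convolutions gives
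$$\Lambda(f\otimes g)=\big[(1+\sigma\mathcal D)^m(P_{2m}F\otimes P_{2m}G)\big](0,0)=\big[\mathcal T^m(a_0\otimes b_0)\big](0,0). \tag{2}$$
We show that $\mathcal T^m(a_0\otimes b_0)$ is an average of products of positive functions. The following estimate is proved at the end of this subsection.

**Claim 7.** *Let $a_t=w_t\cdot P_1a_{t-1}$ for $1\le t\le m$, where the $w_t$ are arbitrary Borel functions with values in $[\frac23,\frac43]$. Then, everywhere,*
$$|\nabla^jP_1a_t|\le\kappa_j\,P_1a_t\qquad(0\le t\le m,\ j\ge1).$$
*The same holds for sequences starting from $b_0$.*

Lemma 12 in the Appendix gives random functions $s,s'$ from the Euclidean unit ball of $\mathbb R^d$ to $[-1,1]$ with
$$\mathbb Es(u)=\mathbb Es'(v)=0,\qquad \mathbb E[s(u)s'(v)]=\tfrac12\langle u,v\rangle .$$
Suppose that $a_{t-1}$ and $b_{t-1}$ have been built by recursions of the form in Claim 7. Apply the claim with all later multipliers equal to one. It shows that the vector fields
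$$A=\frac{O\nabla^rP_1a_{t-1}}{\kappa_rP_1a_{t-1}},\qquad B=\frac{\nabla P_1b_{t-1}}{\kappa_1P_1b_{t-1}}$$
take values in the unit ball. With a fresh independent copy of $(s,s')$, set
$$a_t=\big(1+\tfrac13s(A)\big)P_1a_{t-1},\qquad b_t=\big(1+\tfrac13s'(B)\big)P_1b_{t-1}.$$
Every outcome again has the form in Claim 7. Averaging over the fresh copy gives
$$\mathbb E[a_t\otimes b_t]=(P_1a_{t-1}\otimes P_1b_{t-1})\big(1+\tfrac1{18}\langle A,B\rangle\big)=\mathcal T(a_{t-1}\otimes b_{t-1}).$$
All these functions are uniformly bounded. By induction and Fubini's theorem, $\mathcal T^m(a_0\otimes b_0)$ is the expectation of the positive function $a_m\otimes b_m$. The theorem follows from (2). □

**Corollary 8.** *If $f,g\ge0$ and $\|f\|_4,\|g\|_4\le1$, then $\Lambda(f\otimes g)\ge-12/R$.*

*Proof.* Let $f',g'$ be $f,g$ clipped to $[1/R,R]$. Then $|f-f'|\le(1+f^2)/R$ and $f'\le f+1$. So $\|f-f'\|_2\le2/R$ and $\|f'\|_2\le2$, and likewise for $g$. Write
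$$f\otimes g=f'\otimes g'+(f-f')\otimes g+f'\otimes(g-g').$$
Apply Theorem 6 to the first term and Proposition 5 to the others. □

*Proof of Claim 7.* All functions here are bounded above and below by positive constants. Call such a function $a$ *$(\mu,D)$-regular* if
$$a(z+u)\le e^{\mu|u|+D}a(z)\quad\text{for all }z,u.$$
The heat semigroup preserves this property. Moreover,
$$a\text{ is }(\mu,D)\text{-regular}\ \Longrightarrow\ P_ta\text{ is }(\mu+\sqrt{2D/t},\,0)\text{-regular}. \tag{3}$$

To prove (3), fix $z$ and a unit vector $v$. Let $\mathbb E'$ be expectation under the Gaussian law of $x$ reweighted by $a(z+\sqrt t\,x)$. Gaussian integration by parts gives $\partial_v\ln P_ta(z)=\mathbb E'\langle v,x\rangle/\sqrt t$. For $\theta>0$, a shift of the Gaussian variable gives
$$\mathbb E'e^{\theta\langle v,x\rangle}=e^{\theta^2/2}\,\frac{P_ta(z+\theta\sqrt t\,v)}{P_ta(z)}\le e^{\theta^2/2+\theta\mu\sqrt t+D}.$$
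By Jensen's inequality, $\mathbb E'\langle v,x\rangle\le\mu\sqrt t+\theta/2+D/\theta$. Taking the infimum over $\theta$ proves (3).

Now $F$ is $(0,mJ^2)$-regular, so $a_0$ is $(2J,0)$-regular by (3). For integers $1\le h\le t$, the recursion gives
$$(\tfrac23)^hP_ha_{t-h}\le a_t\le(\tfrac43)^hP_ha_{t-h}.$$
The two bounds differ by the factor $2^h\le e^h$. Hence
$$P_ha_{t-h}\text{ is }(\mu,0)\text{-regular}\ \Longrightarrow\ a_t\text{ is }(\mu,h)\text{-regular}. \tag{4}$$

We prove by descending induction on $i=J,\dots,0$ that every $a_t$ with $t\le m$ is $(4J-2i,\,2^i)$-regular. This is clear for $t=0$. For $1\le t\le2^i$, it follows from (4) with $h=t$. This settles the case $i=J$.

Let $i<J$ and $t>h=2^i$. By induction, $a_{t-h}$ is $(4J-2i-2,\,2h)$-regular. By (3), $P_ha_{t-h}$ is $(4J-2i,\,0)$-regular, and (4) completes the step.

At $i=0$ we find that every $a_t$ is $(\lambda,1)$-regular. Lemma 13 in the Appendix converts this into the claimed derivative bounds. □

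### 3.4. Proof of Theorem 4

Lemma 14 in the Appendix gives, for $\|u\|_*\le1$ and $\|v\|\le1$, a finite decomposition into Borel functions
$$1-\tfrac12\langle u,v\rangle=\sum_{j=1}^Mf_j(u)g_j(v)+\sum_ie_i(u)e'_i(v), \tag{5}$$
with
$$M\le e^{C\ell},\qquad 0\le f_j\le k,\qquad 0\le g_j\le2,\qquad \sum_i\sup|e_i|\,\sup|e'_i|\le\tfrac12. \tag{6}$$

Choose $O$ so that $\operatorname{tr}(O\hat Y_r^T)=\|\hat Y_r\|_{\rm tr}$. Choose the least $J\ge1$ with $R\ge24kM$. Then $mJ^2\le C\ell$ and $J\le C\ln(2\ell)$, so
$$m\tau=\frac{c_r}{J^2\,(mJ^2)^{(r-1)/2}}\ge\frac{c_r}{\ell^{(r-1)/2}\ln^2(2\ell)}. \tag{7}$$

Put $\omega=(\mathbb E\|y\|^4)^{1/4}$, $\alpha(x)=\|Y(x)\|_*$ and $\beta(y)=\|y\|/\omega$. Then $\|\alpha\|_4,\|\beta\|_4\le1$. We bound $\Lambda(Z)$ from both sides, where
$$Z(x,y)=\alpha(x)\beta(y)-\frac{\langle Y(x),y\rangle}{2\omega}.$$

The second term of $Z$ is linear in $y$, so only the term $j=1$ of (1) acts on it. By Proposition 5,
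$$\Lambda(Z)\le2-\frac{m\tau}{2\omega}\|\hat Y_r\|_{\rm tr}.$$

On the other hand, $Z=\alpha\beta\,(1-\frac12\langle u,v\rangle)$ with $u=Y(x)/\alpha(x)$ and $v=y/\|y\|$, where $0/0=0$. Substitute (5). By Corollary 8, each of the $M$ nonnegative products contributes at least $-24k/R$. By Proposition 5, the remaining terms together contribute at least $-1$. Hence $\Lambda(Z)\ge-2$.

It follows that $\|\hat Y_r\|_{\rm tr}\le8\omega/(m\tau)$. Now use (7) and (G4). □

### 3.5. Proof of Theorem 2

We first choose a basis of $L$ by a determinant maximization in the manner of Lewis [20].

**Proposition 9.** *Every $d$-dimensional subspace $L\subseteq\mathbb S^n$ has a basis $B_1,\dots,B_d$ such that, for some $W\succeq I/(2n)$ of unit trace, the matrices $W^{1/2}B_jW^{1/2}$ are orthonormal and $\sum_jB_j^2\preceq4nd\,I$.*

*Proof.* Take any basis $A_1,\dots,A_d$. Let $W$ maximize $\ln\det[\operatorname{tr}(A_iWA_jW)]_{i,j}$ subject to $W\succeq I/(2n)$ and $\operatorname{tr}W=1$. Choose the $B_j$ so that the $W^{1/2}B_jW^{1/2}$ are orthonormal.

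The gradient of the objective at $W$ is $2S$, where $S=\sum_jB_jWB_j$, and $\operatorname{tr}(SW)=d$. For a unit vector $v$, the matrix $W'=I/(2n)+vv^T/2$ is feasible, so $\operatorname{tr}(SW')\le d$. Since $S\succeq0$, this gives $v^TSv\le2d$. Finally, $\sum_jB_j^2\preceq2nS$. □

We also need a bound of Bandeira, Boedihardjo and van Handel [3, Theorem 1.2], combined with the estimate $\|X_{\rm free}\|\le2\sigma(X)$ recorded there. For symmetric matrices $B_j$ of order $n$, put $B(y)=\sum_jy_jB_j$, $\varsigma=\|\sum_jB_j^2\|_{\rm op}^{1/2}$ and $\nu=\max_{|u|=1}|B(u)|$. Then
$$\mathbb E\|B(y)\|_{\rm op}\le2\varsigma+C\sqrt{\varsigma\nu}\,(\ln n)^{3/4}.$$
For the basis of Proposition 9 we have $\varsigma\le2\sqrt{nd}$. Also $\nu\le2n$, because $|H|\le2n\,|W^{1/2}HW^{1/2}|$ for all $H$. Since $d\ge n\ln^3n$,
$$\mathbb E\|B(y)\|_{\rm op}\le C\sqrt{nd}. \tag{8}$$

Let $\Omega$ be a $\rho$-approximation at $I$ with an $(N,k)$-lift. The set $\{u\in\mathbb R^d:I\pm B(u)\in\Omega\}$ has a $(2N,k)$-lift. Its closure is the unit ball of a norm satisfying
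$$\|B(u)\|_{\rm op}\le\|u\|\le\rho\,\|B(u)\|_{\rm op}. \tag{9}$$

Define $Y:\mathbb R^n\to\mathbb R^d$ by
$$Y_j(x)=\tfrac14\,x^TW^{1/2}B_jW^{1/2}x .$$
The first inequality in (9) gives $\|Y(x)\|_*\le x^TWx/4$. Diagonalizing $W$ and using Minkowski's inequality gives $\|x^TWx\|_4\le105^{1/4}<4$. So Theorem 4 applies with $r=2$.

The rows of $\hat Y_2$ are the matrices $\frac12W^{1/2}B_jW^{1/2}$. They are orthogonal and have length $\frac12$, so $\|\hat Y_2\|_{\rm tr}=d/2$. By Theorem 4, (9) and (8),
$$d/2\le C\sqrt\ell\,\ln^2(2\ell)\cdot\rho\sqrt{nd}.$$
This is the assertion of Theorem 2. □

## 4. Extension to Tensor Norms and Gaussian Widths

Theorem 4 does not require $Y$ to be quadratic, or even continuous. This lets us treat discrete problems and tensors of any order. The *Gaussian width* of a set $\Omega$ is $w(\Omega)=\mathbb E\sup_{u\in\Omega}\langle u,y\rangle$. A *sign tensor* is a product $\epsilon_1\otimes\dots\otimes\epsilon_r$ with each $\epsilon_i\in\{\pm1\}^n$.

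**Theorem 10.** *Let $r\ge2$, and let $\Omega\subset(\mathbb R^n)^{\otimes r}$ be a bounded set with an $(N,k)$-lift.*

1. *If $\Omega$ contains all sign tensors, then $w(\Omega)\ge c_r\,n^r\ell^{-(r-1)/2}/\ln^2(2\ell)$.*
2. *Let $\Gamma$ be the convex hull of the sign tensors, or of the rank-one tensors of unit length. If $\Gamma\subseteq\Omega\subseteq\rho\Gamma$, then*
$$\rho\ge c_r\,(n/\ell)^{(r-1)/2}/\ln^2(2\ell).$$

*Proof.* The closure of $\Omega\cap(-\Omega)$ is the dual unit ball of a $(2N,k)$-representable norm, and $\mathbb E\|y\|\le w(\Omega)$. Take
$$Y(x_1,\dots,x_r)=\operatorname{sign}(x_1)\otimes\dots\otimes\operatorname{sign}(x_r),\qquad x_i\in\mathbb R^n .$$
Each component of $Y$ is odd in each of its $r$ variables. Its $r$-th Hermite coefficient therefore has just $r!$ nonzero entries, all equal to $(2/\pi)^{r/2}$. Different components give disjoint supports. Thus $\|\hat Y_r\|_{\rm tr}\ge c_rn^r$, and Theorem 4 gives the first statement.

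A net argument shows that the unit rank-one tensors have Gaussian width at most $C_r\sqrt n$. After scaling by $n^{r/2}$, they include all sign tensors. The second statement follows by comparing widths. □

For unit rank-one tensors, the exponent $(r-1)/2$ is best possible: use the net of Proposition 1 in $r-1$ factors and a second-order cone in the last one.

For sign tensors with $r=2$, the support function of $\Gamma$ is the cut norm, up to a factor of four. A semidefinite program of order $2n$ approximates it within a constant factor [1]. Theorem 10 shows that a linear or second-order cone relaxation of $\Gamma$ needs size $\exp(\Omega(n/\ln^4n))$ to do the same.

**Corollary 11.** *Let $\Delta$ be the set of unit-trace positive semidefinite matrices of order $n$. If a bounded set $\Omega\supseteq\Delta$ has an $(N,k)$-lift, then*
$$\frac{w(\Omega)}{w(\Delta)}\ge\frac{c}{\ln^2(2\ell)}\sqrt{\frac n\ell}.$$

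*Proof.* Let $t=\lfloor n/2\rfloor$. For $\epsilon_1,\epsilon_2\in\{\pm1\}^t$, let $u_\pm=(\epsilon_1,\pm\epsilon_2)/\sqrt{2t}$, padded with a zero if $n$ is odd. The off-diagonal $t\times t$ block of $u_+u_+^T-u_-u_-^T$ is $\epsilon_1\epsilon_2^T/t$.

Hence the projection of $t(\Omega-\Omega)$ on that block contains all sign tensors. It has a $(2N,k)$-lift and width at most $2t\,w(\Omega)$. Apply Theorem 10 and the standard bound $w(\Delta)\le C\sqrt n$. □

## 5. Comparison with Earlier Lower Bounds

The first difference is the range of instances. For approximation by a single ellipsoid, the bound $\rho\ge c\sqrt{d/n}$ follows from the work of Figiel, Lindenstrauss and Milman [9] on Euclidean subspaces of operator spaces. Theorem 2 extends it to every set with a small lift. The bounds in [5, 8, 24] allow lifts, but each concerns a particular family of spectrahedra.

The second difference is the exponent. Fawzi [8] showed that a polytope containing $\Delta$ with at most twice its Gaussian width needs a lift of size $\exp(\Omega(n^{1/3}))$, and left open whether this is tight. Song and Parrilo [24] obtained $\exp(\Omega(\min\{n^{1/3},\sqrt{n/k}\}))$ for blocks of order $k$. For fixed $k$, Corollary 11 gives $\exp(\Omega(n/\ln^4n))$, while a net achieves $\exp(O(n))$. The correct size is therefore $\exp(n^{1-o(1)})$.

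The third difference is the method. Fawzi's argument draws on the communication lower bound of Klartag and Regev [14] for the vector-in-subspace problem. That problem has a protocol with $O(\sqrt n)$ bits [22], so its communication complexity cannot account for an exponent near $n$. The bounds of Lee, Raghavendra and Steurer [19], Kothari and Lin [15], and Pelleriti and Pokutta [21] hold for semidefinite lifts as well. They cannot apply to our sets $Q$, which have small semidefinite descriptions. The bounds of Kothari, Meka and Raghavendra [16] are specific to linear programs and have the form $\exp(n^{c})$ for some $c>0$.

Several ingredients have precedents. Testing a factorization against a signed functional is the common framework of [15, 19, 21]. The bounded random multipliers come from Krivine's proof of Grothendieck's inequality [17]. Maintaining a mixture of products one step at a time recalls the separability argument of Bakshi, Liu, Moitra and Tang [2]. Implication (3) is a variant of Hamilton's gradient estimate [11]. The logarithmic growth in Claim 7 parallels the velocity bounds of Khanin, Khmelev and Sobolevskii [13] for bounded time-dependent potentials, and it is the only source of the factor $\ln^2(2\ell)$.

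## Appendix A. Technical Lemmas

**Lemma 12** (Krivine [17]). *There are jointly measurable random functions $s,s'$ from the Euclidean unit ball of $\mathbb R^d$ to $[-1,1]$ with $\mathbb Es(u)=\mathbb Es'(v)=0$ and $\mathbb E[s(u)s'(v)]=\frac12\langle u,v\rangle$.*

*Proof.* Let $\gamma=\operatorname{arcsinh}1\in(\pi/4,1)$. For unit vectors $u,v$, put
$$\Phi(u)=\bigoplus_{j\ge0}\sqrt{\frac{\gamma^{2j+1}}{(2j+1)!}}\;u^{\otimes(2j+1)},$$
and define $\Psi(v)$ in the same way with the additional signs $(-1)^j$. Both are unit vectors, and $\langle\Phi(u),\Psi(v)\rangle=\sin(\gamma\langle u,v\rangle)$.

Let $\xi$ have independent standard Gaussian coordinates. Almost surely, the series $\langle\xi,\Phi(u)\rangle$ and $\langle\xi,\Psi(v)\rangle$ converge uniformly on the sphere. Their signs have mean zero and correlation
$$\tfrac2\pi\arcsin\langle\Phi(u),\Psi(v)\rangle=\tfrac{2\gamma}\pi\langle u,v\rangle .$$
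On the ball, take $s(u)=|u|\operatorname{sign}\langle\xi,\Phi(u/|u|)\rangle$ and $s'(v)=\frac\pi{4\gamma}|v|\operatorname{sign}\langle\xi,\Psi(v/|v|)\rangle$, with value zero at the origin. □

**Lemma 13.** *If $a$ is $(\lambda,1)$-regular and $\lambda\ge1$, then $|\nabla^jP_1a|\le e^2\sqrt{j!}\,(2\lambda^2)^{j/2}P_1a$.*

*Proof.* By translation, it suffices to work at the origin. The function $h(z)=\inf_u\{\ln a(u)+\lambda|z-u|\}$ is $\lambda$-Lipschitz, and $h\le\ln a\le h+1$. By (G3) and Jensen's inequality,
$$\|a\|_2\le e^{1+\lambda^2+\mathbb Eh}\le e^{2\lambda^2}\|a\|_1 .$$
Let $q=2\lambda^2$, with conjugate exponent $q'$. Interpolation gives $\|a\|_{q'}\le\|a\|_1^{1-2/q}\|a\|_2^{2/q}\le e^2\|a\|_1$. For $|T|=1$, Hölder's inequality and (G2) give
$$\langle T,\hat a_j\rangle\le\|a\|_{q'}\|h_T\|_q\le e^2\sqrt{j!}\,q^{j/2}\,P_1a(0). \qquad\square$$

**Lemma 14.** *Every $(N,k)$-representable norm admits a decomposition (5) satisfying (6).*

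*Proof.* We start with the factorization argument of [25, 10]. It is symmetric in the two balls, so suppose that the unit ball is the closure of the projection of the lifted set $\mathcal F$. Work in the affine hull of $\mathcal F$. Compress each $\mathcal A_i$ to its range at a relative interior point of $\mathcal F$. This leaves $\mathcal F$ unchanged and makes Slater's condition hold.

For $\|u\|_*\le1$, conic duality gives $\eta(u)\ge0$ and $U_i(u)\succeq0$ such that
$$1-\langle u,z\rangle=\eta(u)+\sum_i\langle U_i(u),\mathcal A_i(z,w)\rangle\qquad\text{for }(z,w)\in\mathcal F.$$
If $\|v\|\le1$, then $v/2$ is interior to the unit ball, so some point of $\mathcal F$ projects to it. Evaluating there, and treating $\eta$ as a block of order one, we obtain
$$1-\tfrac12\langle u,v\rangle=\sum_{i=0}^N\langle U_i(u),V_i(v)\rangle .$$
The factors are positive semidefinite of order at most $k$, and each term lies in $[0,2]$. All choices can be made semialgebraic, hence Borel.

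Next we normalize one term $\langle U(u),V(v)\rangle$ that is not identically zero. Compress both factors to the span of the ranges of the $V(v)$. Some average of the $V(v)$ is then positive definite, so the $U(u)$ are bounded. Compress again to the span of the ranges of the $U(u)$. Neither operation changes the term.

The closed convex hull of the $U(u)$ now has a positive definite element of maximal determinant. Apply a congruence to $U$, and its inverse adjoint to $V$, so that this element is $I$. First-order optimality gives $\operatorname{tr}U(u)\le k$. Also $\operatorname{tr}V(v)=\langle I,V(v)\rangle\le2$.

Finally, let $\delta=1/(8k^3(N+1))$, and take a $\delta$-net of the unit sphere with at most $(3/\delta)^k$ points. In a Borel spectral decomposition of $U(u)$, round each eigenvector to the net. This gives
$$U'(u)=\sum_zf_z(u)\,zz^T,\qquad 0\le f_z\le k,$$
where $z$ ranges over the net. Then $\langle U',V\rangle=\sum_zf_zg_z$, with $g_z=z^TVz\in[0,2]$.

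The entries of $U-U'$ are at most $2\delta k$ in absolute value, and those of $V$ are at most $2$. So $\langle U-U',V\rangle$ is a sum of at most $k^2$ products $e(u)e'(v)$, each with $\sup|e|\sup|e'|\le4\delta k$. Summing over the $N+1$ terms gives (5) and (6), with $M\le(N+1)(3/\delta)^k\le e^{C\ell}$. □
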